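# On the Limits of Local Performance Estimation for Randomly Permuted Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamri, Glineur, Hendrickx and Necoara bound the worst case of block coordinate algorithms on coordinate-wise smooth convex functions by a semidefinite program that constrains pairs of points. We show that this relaxation, imposed on the reachable iterates and a minimizer, can give the wrong convergence exponent. We consider block coordinate descent with the standard step sizes and a new random permutation of the $p$ blocks in every cycle. For unit initial distance and blocks of arbitrary dimension, its true worst-case expected error after $K$ cycles is at most $pK^{-1/5}$. For large $p$, the value of the relaxation lies between $K^{-Cp^{-1/6}}$ and $pK^{-p^{-1/6}/21}$, where $C$ is an absolute constant. Conditions on more points do not repair this: for large $p$, the gap remains unbounded in $K$ even if every set of $\exp(p^c)$ points is required to be exactly interpolable, where $c>0$ is an absolute constant.

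## 1 Introduction

Block coordinate descent (BCD) algorithms minimize a function by changing one of $p$ blocks of variables at a time. Their guarantees depend strongly on the order of the updates. A fixed cyclic order can be slower than independent sampling by a factor of order $p^2$ [10]. Drawing a new permutation in every cycle removes this loss on smooth strongly convex functions, as Li and Sun recently proved [8].

A Performance Estimation Problem (PEP) [5, 11] computes a worst case by optimizing over the points, gradients and function values seen by an algorithm. It is exact when these data are constrained to come from a function of the class under study. Kamri, Glineur, Hendrickx and Necoara [6] developed PEPs for deterministic and random BCD algorithms using necessary conditions on pairs of points. They showed that these conditions are not sufficient, and suggested conditions on three or more points. We ask how much their relaxation can lose, and how many points must be constrained together to avoid the loss.

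**Related work.** Earlier PEPs for BCD appear in [1, 7]. The experiments of [6] indicate that the relaxation is almost tight for cyclic descent with two or three blocks. Rubbens, Hendrickx and Taylor [9] give a general procedure for strengthening pairwise conditions. Zoll and Grimmer [12] obtain, for inexactly smooth functions, conditions that are sufficient up to a constant. We know of no earlier result showing that the relaxation of [6] changes the order of convergence of an algorithm.

Our bound on the true worst case rests on an inequality of Li and Sun [8]. The strategy of defeating all local constraints with one instance comes from the study of integrality gaps [2].

**Contributions and Paper Organization.** Section 2 defines randomly permuted block coordinate descent (RPCD) and three quantities for it: the true worst case $\mathcal W$, the value $\mathcal W_{\rm SDP}$ of the relaxation of [6], and the value $\mathcal W_q$ of the strongest relaxation whose interpolation constraints involve at most $q$ points each.

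(i) In Section 3 we prove $\mathcal W\le pK^{-1/5}$ and $\mathcal W_{\rm SDP}\le pK^{-p^{-1/6}/21}$. The first bound also holds for $\mathcal W_q$ when $q\ge 3\,p!$.

(ii) In Section 4 we prove our main result: $\mathcal W_{\rm SDP}\ge\mathcal W_q\ge K^{-\beta}$ with $\beta=(C\ln q)^Cp^{-1/6}$, provided $\beta\le1$. Thus, for fixed $q$ and large $p$, the best exponent that the relaxation can certify has order exactly $p^{-1/6}$.

(iii) We also show that bounding all iterates does not remove the gap. For fixed $q$, large $p$ and $K\ge p$, a factor of order at least $p^{1/6}$ remains.

The constants are large, so these results do not contradict the experiments of [6].

## 2 Preliminaries

### 2.1 Coordinate-wise smooth functions and the algorithm

Write $x=(x^{(1)},\dots,x^{(p)})$, let $U_j$ be the embedding of block $j$, and put $\|g\|_\infty=\max_j\|g^{(j)}\|$. Let $\mathcal F$ be the class of differentiable convex functions, with blocks of any finite dimensions, such that
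$$\|\nabla^{(j)}f(x+U_jh)-\nabla^{(j)}f(x)\|\le\|h\|\qquad\text{for all }x,h,j.$$

> **Algorithm (RPCD).** In each of $K$ cycles, draw an independent uniform permutation of $\{1,\dots,p\}$. For each $j$ in that order, replace $x$ by $x-U_j\nabla^{(j)}f(x)$.

General constants $L_j>0$, with steps $1/L_j$ and the norm $(\sum_jL_j\|x^{(j)}\|^2)^{1/2}$, reduce to this case by the rescaling of [6, Theorem 3.1].

A set of triples $(x_w,g_w,f_w)$ is *interpolable* if some $f\in\mathcal F$ satisfies $f(x_w)=f_w$ and $\nabla f(x_w)=g_w$ for all $w$. We write
$$D_{vw}=f_v-f_w-\langle g_w,x_v-x_w\rangle .$$

**Lemma 2.1** [6, Lemma 2.2]. *Triples sampled from a convex function whose block smoothness constants are at most $L$ satisfy $D_{vw}\ge\frac1{2L}\|g_v-g_w\|_\infty^2$.*

### 2.2 Performance Estimation Problems for (RPCD)

A *history* is a prefix $w$ of a concatenation of permutations of $\{1,\dots,p\}$. Its length is $|w|$. A *trace* is a family of triples, indexed by the histories up to some length, such that
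$$x_{wj}=x_w-U_jg_w^{(j)}\quad\text{whenever }wj\text{ is one of these histories}.$$
Every trace also contains the triple $(x_*,g_*,f_*)=(0,0,0)$.

**Definition 2.1.** Consider the supremum of the mean of $f_w$ over $|w|=pK$, among traces with $\|x_\emptyset\|\le1$. We denote it by

- $\mathcal W(p,K)$ if the whole trace must be interpolable;
- $\mathcal W_q(p,K)$ if every set of at most $q$ triples must be interpolable;
- $\mathcal W_{\rm SDP}(p,K)$ if we only require
$$D_{vw}\ge\tfrac12\|g_v-g_w\|_\infty^2\quad\text{for all }v,w,\text{ including }*. \tag{1}$$

For $q\ge2$ we have $\mathcal W\le\mathcal W_q\le\mathcal W_{\rm SDP}$. The last quantity is the semidefinite relaxation of Problem (Rdn-PEP) of [6], written for the block sequences that (RPCD) can generate. Constraints between different branches are included. Sequences of probability zero and other auxiliary points are not.

### 2.3 Sufficient interpolation conditions

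We need the following tool. It combines the envelope construction of [3, 11] with the uniform convexity of $\ell_r$ norms [4].

**Lemma 2.2.** *A set of at most $q$ triples, $q\ge2$, is interpolable if $D_{vw}\ge3\ln(2q)\,\|g_v-g_w\|_\infty^2$ for all $v,w$.*

The proof is in Appendix A.1.

## 3 Upper bounds on the worst case of (RPCD)

Fix a trace satisfying (1) and $\|x_\emptyset\|\le1$. For a uniform history $w$ of length $pk$, put
$$F_k=\mathbb E f_w,\qquad R_k^2=\mathbb E\|x_w\|^2,\qquad \Delta_k=F_k-F_{k+1}.$$
Condition (1) for $(w,wj)$ gives $f_w-f_{wj}\ge\frac12\|g_w^{(j)}\|^2$, as in [6, Lemma 3.1]. For $(*,\emptyset)$ it gives $f_\emptyset\le\sqrt p\|g_\emptyset\|_\infty-\frac12\|g_\emptyset\|_\infty^2\le p/2$. The steps of one cycle are orthogonal, so
$$0\le F_{k+1}\le F_k\le p/2,\qquad R_{k+1}\le R_k+\sqrt{2\Delta_k}. \tag{2}$$

### 3.1 Descent lemmas

**Lemma 3.1** (block form of [8, Lemma 3.1]). *If $f\in\mathcal F$ and $x^+$ results from one cycle of (RPCD) started at $x$, then*
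$$2\,\mathbb Ef(x^+)\le f(x)+\min_z\{f(z)+\tfrac14\|z-x\|^2\}.$$

Li and Sun state this for scalar blocks. Appendix A.2 checks that their argument applies to general blocks. The pairwise conditions give the following weaker estimate.

**Lemma 3.2.** *Under (1), $F_k\le5p^{1/6}R_k\sqrt{2\Delta_k}+7p^{1/3}\Delta_k$.*

*Proof.* Index the triples of cycle $k+1$ by $0,\dots,p$, and let $\pi$ be its permutation. Put $A_h=\{\pi_1,\dots,\pi_h\}$, $s_i=\|g_{i-1}^{(\pi_i)}\|$ and $V=\sum_i\mathbb Es_i^2\le2\Delta_k$. A set in superscript denotes restriction to those blocks. Let $m=\lceil p^{2/3}\rceil$ and $0\le h<m$.

For $i<h$, condition (1) and $f_h\le f_i$ give
$$\tfrac12\|g_h-g_i\|_\infty^2\le\langle g_i,x_i-x_h\rangle\le\|g_i^{A_h\setminus A_i}\|\,\|x_i-x_h\|.$$
Given the past up to step $i$, each later block is uniform outside $A_i$. Hence $\mathbb E\|g_i^{A_h\setminus A_i}\|^2=(h-i)\mathbb Es_{i+1}^2$. By Cauchy–Schwarz,
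$$\sum_{i<h}\mathbb E\|g_h-g_i\|_\infty^2\le2\sqrt{hV}\sum_{i<h}(\mathbb Es_{i+1}^2)^{1/2}\le2hV.$$
Since $\|g_h^{(\pi_{i+1})}\|\le s_{i+1}+\|g_h-g_i\|_\infty$, we obtain
$$(\mathbb E\|g_h^{A_h}\|^2)^{1/2}\le(1+\sqrt{2h})\sqrt V\le2\sqrt{mV}.$$
Also $(\mathbb E\|x_h^{A_h}\|^2)^{1/2}\le R_k\sqrt{m/p}+\sqrt V$. Outside $A_h$, the point $x_h$ agrees with $x_0$, and $g_h$ has mean squared norm $(p-h)\mathbb Es_{h+1}^2$. Therefore
$$F_{k+1}\le\mathbb Ef_h\le\mathbb E\langle g_h,x_h\rangle\le R_k(p\,\mathbb Es_{h+1}^2)^{1/2}+2mR_k\sqrt{V/p}+2\sqrt m\,V.$$
The average over $h$ of the first term on the right is at most $R_k\sqrt{pV/m}$. Adding $\Delta_k$ and using $p^{2/3}\le m\le2p^{2/3}$ completes the proof. ∎

### 3.2 Convergence rates

**Lemma 3.3.** *Let $a,b>0$ and $n=1+4a$. If $F_k\le aR_k\sqrt{2\Delta_k}+b\Delta_k$ for all $k<K$, then*
$$F_K\le\frac p2\Big(\frac{(2a+b)^2}{nK}\Big)^{1/n}.$$

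*Proof.* Assume $F_K>0$. Put $\rho_0=(1+\frac b{2a})\sqrt p$ and $\rho_{k+1}=\rho_k+\sqrt{2\Delta_k}$. By (2), $F_k\le a\rho_k\sqrt{2\Delta_k}$. Thus
$$\rho_{k+1}\le\rho_k(1+2a\Delta_k/F_k)\le\rho_k(F_k/F_{k+1})^{2a}.$$
With $z_k=2F_k/p\le1$, this gives $\rho_k\le\rho_0z_k^{-2a}$, and then $z_k-z_{k+1}\ge z_k^{n+1}/(2a+b)^2$. Convexity of $z^{-n}$ yields $z_{k+1}^{-n}-z_k^{-n}\ge n/(2a+b)^2$. Sum over $k$. ∎

**Theorem 3.1.** *For all $p,K\ge1$ and $q\ge3\,p!$,*
$$\mathcal W(p,K)\le\mathcal W_q(p,K)\le pK^{-1/5},\qquad \mathcal W_{\rm SDP}(p,K)\le pK^{-p^{-1/6}/21}.$$

*Proof.* A history of length $pk$, its extensions through one cycle, and $*$ comprise $1+\sum_{i=0}^pp!/i!\le3\,p!$ triples. If $q\ge3\,p!$, some $f\in\mathcal F$ interpolates them. Apply Lemma 3.1 with $z=(1-t)x$ and take expectations:
$$tF_k\le2\Delta_k+t^2R_k^2/4\qquad(0\le t\le1). \tag{3}$$
Optimizing $t$ gives $F_k\le R_k\sqrt{2\Delta_k}+2\Delta_k$. Lemma 3.3 with $a=1$, $b=2$ proves the first bound.

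For the second, take $a=5p^{1/6}$ and $b=7p^{1/3}$ from Lemma 3.2. Then $21\le n\le21p^{1/6}$, $2a+b\le n^2$ and $n^{3/n}\le2$. ∎

## 4 Lower bound for all local relaxations

### 4.1 Statement and notation

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. If $q\ge2$ and $\beta=(C\ln q)^Cp^{-1/6}\le1$, then*
$$\mathcal W_q(p,K)\ge K^{-\beta}\qquad\text{for every }K\ge1.$$

Taking $c=1/(12C)$ and using Theorem 3.1 gives the following consequence.

**Corollary 4.1.** *For all sufficiently large $p$, all $2\le q\le\exp(p^c)$ and all $K\ge1$,*
$$\mathcal W_{\rm SDP}(p,K)\ge\mathcal W_q(p,K)\ge p^{-1}K^{1/10}\,\mathcal W(p,K).$$

The idea is to start each cycle with gradient entries of size one on a fixed fraction of the blocks. After about $m$ of them have been updated, we move the gradient onto $m$ already updated blocks, where its entries have size $p/m$. The algorithm cannot use those entries during the rest of the cycle. Condition (1) charges about $(p/m)^2$ for this move, and the steps taken provide about $m$. The two balance at $m=p^{2/3}$.

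Fix
$$\sigma=\frac1{1000\ln(2q)},\qquad m=\lceil\sigma^{-4}p^{2/3}\rceil,\qquad P=\lfloor p/8\rfloor,\qquad\lambda=\frac P{\sqrt{pm}}.$$
Choosing $C$ large ensures $p\ge\sigma^{-15}$. Then $12m\le P$, $P\ge\sigma^{-6}$ and $\lambda\ge\sigma^2p^{1/6}/13$. The notation $O_\sigma(B)$ stands for a nonnegative quantity bounded by $B$ times an absolute power of $1/\sigma$.

Define the *surplus*
$$S_{vw}=D_{vw}-\frac1{300\sigma}\|g_v-g_w\|_\infty^2 .$$
By Lemma 2.2, if all surpluses of a trace are nonnegative, then any $q$ of its triples are interpolable.

The *direct sum* of traces concatenates points and gradients within each block and adds the values. Its surplus is at least the sum of the surpluses. *Scaling by $\alpha$* multiplies points and gradients by $\alpha$, and values and surpluses by $\alpha^2$.

Put $\kappa_w=|w|/p$. Let $d(v,w)$ be the total number of letters of $v$ and $w$ after their longest common prefix, capped at $p$. Set $d(v,*)=p$. All constructions are truncated at a finite horizon, so the dimensions are finite. Within one construction, the blocks are copies of one Euclidean space.

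### 4.2 Moving the gradient onto updated blocks

Let $H$ be a set of $2P$ blocks. In this subsection, $u$ and $u'$ are words of at most $3m$ distinct letters from $H$. Take orthonormal vectors $e$, $e'_h$, $e''_u$, indexed by integers and words, and independent of $H$. For $h=|u|$ define
$$\theta_h=\min\{1,3-h/m\},\qquad\Theta_h=\sum_{i<h}\theta_i^2,\qquad\Lambda_h=\frac p{m^2}\big(\min\{h,2m\}-m\big)_+,$$
$$t_u=\mathbf 1_{h<2m}\,(\sigma e'_h+\sigma^2e''_u),\qquad\xi_u=t_u-\theta_he.$$
Then $\|\xi_u\|\le2$, and $\xi_u=0$ when $h=3m$. For $|u|<m$ put $n_u=e+\sigma^{-2}e''_u$. For every word $u'$, whatever its set $H$,
$$\langle n_u,\xi_{u'}\rangle\le0=\langle n_u,\xi_u\rangle. \tag{4}$$

Write $u=j_1\cdots j_h$, and let $u_i$ be its prefix of length $i$. Define block vectors by
$$X_u^{(j_{i+1})}=\xi_{u_i}\quad(i<h),\qquad Y_u^{(j_{i+1})}=\Lambda_hn_{u_i}\quad(i<\min\{h,m\}),$$
$$b_u^{(j)}=Y_u^{(j)}-\xi_u\quad(j\in H).$$
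All unspecified blocks are zero. Note that
$$\langle b_u^{(j)},e\rangle\ge0,\qquad\sum_j\langle b_u^{(j)},e\rangle=2P\theta_h+m\Lambda_h\ge2P. \tag{5}$$

**Lemma 4.1.** *For $h=|u|$ and $h'=|u'|$,*
$$\Theta_h-\Theta_{h'}-\langle b_u,X_{u'}-X_u\rangle\ge0, \tag{6}$$
$$\|b_u-b_{u'}\|_\infty\le5\sigma\|X_u-X_{u'}\|+|\theta_h-\theta_{h'}|. \tag{7}$$

*Proof.* The contribution of $Y_u$ to (6) is nonnegative by (4). So is that of $t_u$, which is orthogonal to the blocks of $X_u$ and has nonnegative inner products with those of $X_{u'}$. The remainder is $\sum_{h\le i<h'}\theta_i(\theta_h-\theta_i)$ if $h\le h'$, and $\sum_{h'\le i<h}\theta_i(\theta_i-\theta_h)$ otherwise. Both are nonnegative.

For (7), assume $u\ne u'$ and $h\le h'$. Let $l$ be the length of their longest common prefix, and put $Z=\|X_u-X_{u'}\|$. We first show $\|t_u-t_{u'}\|\le4\sigma Z$.

- If $h\ge2m$, both vectors vanish.
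- If $h<2m$ and $h<h'$, one of the first $h+1$ letters of $u'$ is absent from $u$. Thus $Z\ge1$, while $\|t_u-t_{u'}\|\le4\sigma$.
- If $h=h'<2m$, the vector $e'_l$ occurs in different blocks of $X_u$ and $X_{u'}$. Thus $Z\ge\sigma$, while $\|t_u-t_{u'}\|=\sqrt2\sigma^2$.

Next put $\nu=(\min\{h',2m\}-l)_+$. For $l\le i<l+\nu$, some block of $X_{u'}$ has coordinate $\sigma^2$ along $e''_{u'_i}$, and the same block of $X_u$ has coordinate zero. Hence $Z^2\ge\sigma^4\nu$.

If $l\ge m$, then $Y_u$ and $Y_{u'}$ use the same vectors in the same blocks, and $|\Lambda_h-\Lambda_{h'}|\le p\nu/m^2$. If $l<m$, both coefficients are at most $p\nu/m^2$. Since $\nu\le2m$, in either case
$$\|Y_u-Y_{u'}\|_\infty\le\frac{4p\nu}{\sigma^2m^2}\le\frac{4\sqrt2\,p}{\sigma^4m^{3/2}}Z\le\sigma Z.\qquad∎$$

### 4.3 A trace with large surplus at the minimizer

**Lemma 4.2.** *For every integer $T\ge2$ there is a trace such that, for all histories $v,w$ of length at least $p$:*

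1. *$g_w=0$ and $f_w=0$ if $\kappa_w\ge5T$;*
2. *$S_{vw}\ge-O_\sigma(m\,d(v,w)/p)$ and $S_{w*}\ge-O_\sigma(m)$;*
3. *$S_{*w}\ge\lambda mT\,\mathbf 1_{2T\le\kappa_w\le4T}-O_\sigma(mT)$;*
4. *$\|x_w\|^2=O_\sigma(m\kappa_w^2)$.*

*Proof.* We first construct an auxiliary trace $(z_w,\gamma_w,\phi_w)$ with $z_\emptyset=0$.

*Step 1: construction.* Call cycles $2T+1,\dots,4T+1$ active. For an active cycle $k$, choose $H_k$ after the first $4P$ steps of cycle $k-1$. It consists of the $2P$ blocks of smallest $\|z^{(j)}\|$ among those just updated, with ties broken by index.

For a history $w$, let $u=u_k(w)$ list the letters of $H_k$ that occur in its cycle $k$, truncated after $3m$ letters. This word is empty before cycle $k$ starts. Using $H=H_k$, set
$$\gamma_w^k=\sigma z_w+b_u,\qquad\phi_w^k=\tfrac\sigma2\|z_w\|^2-\Theta_{|u|}.$$
For inactive $k$, set both to zero.

Let $\omega_k(n)$ equal one on $[(k-1)p,kp-P]$, vanish outside $((k-1)p-P,kp)$, and be affine on the two remaining intervals. These weights sum to one. Define
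$$(\gamma_w,\phi_w)=\sum_k\omega_k(|w|)(\gamma_w^k,\phi_w^k),\qquad z_{wj}=z_w-U_j\gamma_w^{(j)}.$$
Let $\chi_w$ be the total weight of the active cycles. It equals one for $2T\le\kappa_w\le4T$. It vanishes for $|w|\le2Tp-P$ and for $\kappa_w\ge4T+1$.

*Step 2: size of the iterates.* Consider an update of block $j$ in cycle $k$. When $\omega_{k+1}>0$, all blocks of $H_{k+1}$ have already been updated, so $j\notin H_{k+1}$. When $k$ is active and $|u|<3m$, more than $P$ steps remain, so $\omega_k=1$. The update is therefore
$$z^{(j)}\leftarrow(1-\sigma)z^{(j)}+\xi_u$$
if $k$ is active, $j\in H_k$ and $|u|<3m$. Otherwise it is $z^{(j)}\leftarrow(1-\chi_w\sigma)z^{(j)}$.

Thus each $z_w^{(j)}$ is a nonnegative combination of vectors $\xi_u$. A cycle adds vectors of total norm at most $6m$, and every active cycle but the last contracts all older contributions by $1-\sigma$. Hence
$$\|z_w\|_\infty\le2/\sigma,\qquad\sum_j\|z_w^{(j)}\|\le12m/\sigma. \tag{8}$$
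Let $\zeta$ be the restriction of $z$ to $H_k$ when this set is chosen. The choice and (8) give $\|\zeta\|_\infty=O_\sigma(m/p)$. While $\omega_k(|w|)>0$, we have on $H_k$
$$z_w=X_u+r_w,\qquad r_w^{(j)}=c_{wj}\zeta^{(j)},\qquad c_{wj}\in[1-\sigma,1]. \tag{9}$$
Here $c_{wj}=1-\sigma$ for every letter $j$ of $u$.

*Step 3: arbitrary pairs.* If $\omega_k(|w|)>0$, then for every $v$,
$$\max\big\{|\phi_w^k|,\ \|\gamma_w^k\|_\infty^2,\ \langle\gamma_w^k,z_v\rangle,\ -\langle\gamma_w^k,z_w\rangle\big\}=O_\sigma(m). \tag{10}$$
The first two bounds follow from (8) and $(p/m)^2\le m$. For the last two, the part $\gamma_w^k-Y_u$ has blocks of norm at most $4$, so (8) applies. Moreover, (4) gives $\langle Y_u,z_v\rangle\le0$, and (4) with (9) gives $|\langle Y_u,z_w\rangle|=|\langle Y_u,r_w\rangle|=O_\sigma(m)$.

Consequently the surplus is at least $-O_\sigma(m)$ for any choice of indices $k,k'$ of positive weight at $w,v$. The same holds for the weighted averages.

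*Step 4: close pairs.* Suppose $d=d(v,w)\le P$. First use one active index $k$ of positive weight at both histories. Their common prefix has length greater than $(k-1)p-2P$, so they share $H_k$ and $\zeta$.

Put $u=u_k(w)$. By (6) and (9), the triples of index $k$ satisfy
$$D_{vw}\ge\tfrac\sigma2\|z_v-z_w\|^2-\langle b_u,r_v-r_w\rangle.$$
We have $\langle Y_u,r_v-r_w\rangle\le0$ by (4), because $c_{vj}\ge c_{wj}$ on the letters of $u$. Also, $r_v-r_w$ has at most $d$ nonzero blocks, each of norm $O_\sigma(m/p)$. Thus
$$D_{vw}\ge\tfrac\sigma2\|z_v-z_w\|^2-O_\sigma(dm/p).$$
By (7),
$$\|\gamma_v^k-\gamma_w^k\|_\infty\le6\sigma\|z_v-z_w\|+5\sigma\|r_v-r_w\|+\min\{1,d/m\}.$$
Since $m^2\ge p$, its square is at most $72\sigma^2\|z_v-z_w\|^2+O_\sigma(dm/p)$. The surplus for equal indices is therefore at least $-O_\sigma(dm/p)$. For equal inactive indices it is zero.

The probability vectors $(\omega_k(|v|))_k$ and $(\omega_k(|w|))_k$ can be coupled so that the indices differ with probability at most $d/P$. For fixed points, the surplus is jointly concave in the gradients and values. Jensen's inequality and Step 3 give $S_{vw}\ge-O_\sigma(dm/p)$ for the auxiliary trace. When $d>P$, this already follows from Step 3.

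*Step 5: translation.* Put $\mu=\sqrt{m/p}$, and let $l_j(w)$ count the occurrences of $j$ in $w$. The required trace is
$$x_w^{(j)}=z_w^{(j)}+\mu\min\{l_j(w),T\}\,e,\qquad g_w^{(j)}=\gamma_w^{(j)}-\mu\mathbf 1_{l_j(w)<T}\,e,$$
$$f_w=\phi_w+\mu^2\sum_j(T-l_j(w))_+.$$
The added terms are points, subgradients and values of the convex function $\sum_j\mu(\mu T-\langle e,x^{(j)}\rangle)_+$. Their own contribution to $D_{vw}$ is nonnegative.

If $|v|,|w|\ge Tp$, the surplus is that of the auxiliary trace. If $|v|,|w|\le2Tp-P$, the auxiliary trace vanishes and $S_{vw}\ge-\mu^2/(300\sigma)$.

In the remaining case, one history is shorter than $Tp$, the other is longer than $2Tp-P$, and $d=p$. By (10) it suffices to bound the cross term in $D_{vw}$. If $w$ is the shorter history, this term is at least $-\mu\sum_j\|z_v^{(j)}\|\ge-O_\sigma(m)$. If $v$ is shorter, it equals
$$\mu\sum_j(T-l_j(v))\langle\gamma_w^{(j)},e\rangle.$$
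The numbers $T-l_j(v)$ lie in $\{i,i+1\}$ for some $i\ge0$. By (5) and (8),
$$\sum_j\langle\gamma_w^{(j)},e\rangle\ge\chi_w(2P-12m)\ge\chi_wP, \tag{11}$$
and the negative summands total at least $-12m$. The cross term is thus at least $-12m\mu$. This proves the first half of item 2. The second half follows from (10).

For $|w|\ge Tp$, (10) and (11) give $S_{*w}\ge\chi_w\mu TP-O_\sigma(m)$, and $\mu P=\lambda m$. For $|w|<Tp$, both $f_w$ and $-\langle g_w,x_w\rangle$ are at most $mT$. This proves item 3. Items 1 and 4 follow from the definitions and (8). ∎

### 4.4 A trace with positive surplus between iterates

The next trace pays for the deficits in item 2 of Lemma 4.2.

**Lemma 4.3.** *For every integer $T\ge2$ and every $\eta>0$ there is a trace such that, for all histories $v,w$ of length at least $p$:*

1. *$S_{vw}\ge0$, and $S_{vw}\ge\sigma^5\eta^2d(v,w)/32$ if $\min\{\kappa_v,\kappa_w\}<5T$;*
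2. *$S_{w*}\ge0$, and $S_{w*}\ge\sigma^5\eta^2p/32$ if $\kappa_w<5T$;*
3. *$S_{*w}\ge-O_\sigma(p\eta^2T\min\{1,T/\kappa_w\})$;*
4. *$\|x_w\|^2=O_\sigma(p\eta^2\kappa_w^2)$.*

*Proof.* We take the direct sum of two traces.

*First trace.* Put $y=2\eta/\sigma$ and $\rho=8Ty+y/\sigma$. Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi'(t)=\min\{\sigma t,y\}$ for $t\ge0$. Run the algorithm from $s=0$, with scalar blocks, on
$$\Phi(s)=\tfrac\sigma2\sum_j(s_j-\bar s)^2+\sum_j\varphi(s_j-\rho),$$
where $\bar s$ is the mean. This convex function has block constants at most $2\sigma$ and minimum zero. By Lemma 2.1, its trace satisfies $S_{vw}\ge D_{vw}/2\ge0$ and $\|g_w\|_\infty^2\le4\sigma f_w$. In particular $S_{w*}\ge0$.

During the first $6T$ cycles, every step lies in $[3y/4,5y/4]$, and $\max_js_j-\min_js_j\le5y/4$ at the end of each cycle. We verify this by induction. As long as it holds, $s_j\le8Ty$, so the update is
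$$s_j\leftarrow(1-\sigma)s_j+\sigma\bar s+y.$$
The mean varies by at most $5y/4$ within a cycle. Thus $|s_j-\bar s|\le5y/2$ before the update, which bounds the step. The new spread is at most $(1-\sigma)5y/4+\sigma\,5y/4$.

Suppose $|v|\ne|w|$, both lengths are at most $6Tp$, and $d(v,w)\le P$. After the common prefix, each block occurs at most twice in each history. Some block occurs a different number of times, so its two positions differ by at least $y/4$. Another block occurs in neither. The first term of $\Phi$ gives $D_{vw}\ge\sigma y^2/64$. Hence
$$S_{vw}\ge\eta^2/(32\sigma). \tag{12}$$

At all times, $t_j=\rho-s_j$ is updated to $(1-\sigma)t_j+\sigma\bar t-\varphi'(t_j)$. This expression is nondecreasing in $t_j$ and $\bar t$. Therefore $0\le s_j\le\rho$, and $M=\max_jt_j$ is nonincreasing and falls to at most $M-\varphi'(M)$ in one cycle. After $k\ge8T$ cycles, $M\le(y/\sigma)(1-\sigma)^{k-8T}$. Finally,
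$$-S_{*w}\le2f_w+p\rho\min\{y,\sigma M\},\qquad f_w\le\min\{py\rho,\ p\sigma M^2\}.$$
Since $M=O_\sigma(y/\kappa_w)$ for $\kappa_w\ge16T$, this trace satisfies item 3. It satisfies item 4 by the bounds on its steps and on $s_j$.

*Second trace.* Take orthonormal vectors $e'_n,e''_w$, indexed by lengths and histories. Start at zero and set
$$\tau_w=\mathbf 1_{\kappa_w<5T}\,\eta(e'_{|w|}+\sigma e''_w),\qquad g_w^{(j)}=\sigma x_w^{(j)}-\tau_w,\qquad f_w=\tfrac\sigma2\|x_w\|^2.$$
An update is $x^{(j)}\leftarrow(1-\sigma)x^{(j)}+\tau_w$, so $\|x_w\|_\infty\le2\eta/\sigma$.

The vector $\tau_w$ is orthogonal to every block of $x_w$ and has nonnegative inner product with every block of $x_v$. Thus $D_{vw}\ge\frac\sigma2\|x_v-x_w\|^2$. With $\tau_*=0$, we obtain for all pairs, including $*$,
$$S_{vw}\ge\frac\sigma4\|x_v-x_w\|^2-\frac1{150\sigma}\|\tau_v-\tau_w\|^2. \tag{13}$$
This bound is symmetric, and it is nonnegative if $\tau_v=\tau_w=0$. We may therefore assume $p\le|v|<5Tp$ and $w\ne v$.

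At least $d(v,w)/4$ blocks occur after the common prefix; for $w=*$, use all blocks. For such a block $j$, let $v'j$ be the prefix of $v$ ending at its last occurrence. Along $e''_{v'}$, the coordinate of $x_v^{(j)}$ is $\sigma\eta$, and that of $x_w^{(j)}$ is at most $(1-\sigma)\sigma\eta$. Hence
$$\tfrac\sigma8\|x_v-x_w\|^2\ge\sigma^5\eta^2d(v,w)/32. \tag{14}$$

Half of the positive term in (13) therefore gives the claimed surplus. It remains to cover the negative term, whose size is at most $4\eta^2/(150\sigma)$.

- If $d(v,w)>P$, the other half covers it, by (14) and $P\ge\sigma^{-6}$. This includes $w=*$.
- If $d(v,w)\le P$ and $|v|\ne|w|$, the surplus (12) of the first trace covers it.
- If $d(v,w)\le P$ and $|v|=|w|$, its size is only $\sigma\eta^2/75$. Let $l$ be the length of the common prefix and $j$ the next letter of $v$. Along $e'_l$, block $j$ has coordinate at least $(1-\sigma)\eta$ in $x_v$ and zero in $x_w$. The other half again suffices.

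The direct sum has all four properties. ∎

### 4.5 Proof of Theorem 4.1

Take the direct sum of the traces of Lemmas 4.2 and 4.3. Choose $\eta^2=O_\sigma(m/p)$ large enough to cover the deficits in item 2 of Lemma 4.2. By item 1 of that lemma, there is no deficit when all histories involved have $\kappa\ge5T$.

We obtain a constant $\Gamma=O_\sigma(1)$, $\Gamma\ge1$, and for each $T\ge2$ a trace $\mathcal M_T$ such that, for $|v|,|w|\ge p$,
$$S_{vw}\ge0,\qquad S_{w*}\ge0,\qquad\|x_w\|^2\le\Gamma m\kappa_w^2, \tag{15}$$
$$S_{*w}\ge mT\big(\lambda\mathbf 1_{2T\le\kappa_w\le4T}-\Gamma\min\{1,T/\kappa_w\}\big). \tag{16}$$

Put $\beta_0=8\Gamma/\lambda=O_\sigma(p^{-1/6})$. For $C$ large enough, $\beta_0\le\beta/8\le1/8$. Let $T_i=2^i$ for $1\le i\le I$, where $4T_I\ge K+4$. Scale $\mathcal M_{T_i}$ by $(mT_i^{1+\beta_0})^{-1/2}$ and form the direct sum.

For $4\le\kappa\le K+4$, some $i$ satisfies $2T_i\le\kappa\le4T_i$. Summing the geometric series over $T_i\le\kappa$ and over $T_i>\kappa$ gives
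$$\sum_iT_i^{-\beta_0}\min\{1,T_i/\kappa\}\le\Big(4+\frac2{\beta_0}\Big)\kappa^{-\beta_0}\le\frac4{\beta_0}\kappa^{-\beta_0}.$$
By (16), every history with $4\le\kappa_w\le K+4$ therefore satisfies
$$S_{*w}\ge\Big(\lambda-\frac{4\Gamma}{\beta_0}\Big)\kappa_w^{-\beta_0}\ge\delta:=\frac\lambda2(K+4)^{-\beta_0}.$$

Add $\delta$ to all these values $f_w$, keeping $f_*=0$. This leaves $S_{vw}$ unchanged, increases $S_{w*}$, and decreases $S_{*w}$ by $\delta$. All surpluses are now nonnegative. Moreover $f_w\ge\delta$, because (15) gave $f_w\ge0$ before the shift.

Fix a history $w_0$ of length $4p$. Its extensions through $K$ cycles form a trace with initial point $x_{w_0}$, and $\|x_{w_0}\|^2\le16\Gamma\sum_iT_i^{-1}\le16\Gamma$. Scale this trace by $(16\Gamma)^{-1/2}$. By Lemma 2.2 it is feasible for $\mathcal W_q$, so
$$\mathcal W_q(p,K)\ge\frac\delta{16\Gamma}\ge\frac{(5K)^{-\beta_0}}{4\beta_0}\ge K^{-\beta}.\qquad∎$$

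### 4.6 Bounded iterates

Setting ALL of [6] assumes that the iterates remain near a minimizer. Let the superscript ALL indicate that $\|x_w\|\le1$ is imposed for every history.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, for every $K\ge p$,*
$$\mathcal W^{\rm ALL}(p,K)\le\frac5K,\qquad\mathcal W_q^{\rm ALL}(p,K)\ge\frac{p^{1/6}}{(C\ln q)^C\,K}.$$

*Proof.* Use (3) with $R_k\le1$ and $t=4/(k+4)$. This gives
$$(k+3)(k+4)F_{k+1}\le(k+2)(k+3)F_k+2.$$
Hence $F_K\le(3p+2K)/K^2\le5/K$.

For the lower bound, restrict $\mathcal M_K$ to the extensions through $K$ cycles of one history of length $2Kp$. By (15), all points have squared norm at most $9\Gamma mK^2$. By (16), we may add $mK\lambda/2$ to the values while keeping $f_*=0$. After scaling, the objective is at least $\lambda/(18\Gamma K)\ge1/(\beta K)$. ∎

## 5 Conclusion

For (RPCD) with many blocks, the relaxation of [6] certifies an exponent of order exactly $p^{-1/6}$, while the true exponent is at least $1/5$. Exact interpolation would therefore improve its bound by a factor that grows polynomially with $K$. Among relaxations on the reachable iterates and a minimizer, constraints on $\exp(p^c)$ points cannot give an exponent independent of $p$, whereas constraints on $3\,p!$ points do.

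Our lower bound does not cover relaxations with auxiliary points. The argument of Li and Sun uses proximal points, which suggests adding such points to PEPs for BCD. We have not determined the true exponent of (RPCD), or the smallest $p$ at which the relaxation changes it.

## Appendix

### A.1 Proof of Lemma 2.2

Put $s=2\ln(2q)>2$ and $r=s/(s-1)$. We use the classical fact that, for $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_r$ [4].

Let $a_{vw}=(g_w-g_v)/\|g_w-g_v\|_\infty$, with $a_{vw}=0$ if the gradients coincide. Define
$$\psi_v(z)=\min\Big\{\tfrac{3s}2\|c\|_r^2:\ \sum_wc_wa_{vw}=z\Big\},$$
with value $+\infty$ if the constraint is infeasible. By Hölder's inequality,
$$\Big\|\sum_wc_wa_{vw}\Big\|_\infty^2\le\|c\|_1^2\le q^{2/s}\|c\|_r^2\le3\|c\|_r^2.$$
Since $s(r-1)\ge1$, each $\psi_v$ is closed and $1$-strongly convex with respect to $\|\cdot\|_\infty$. So is
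$$\Psi(g)=\max_v\{\langle g,x_v\rangle-f_v+\psi_v(g-g_v)\}.$$

We have $\Psi(g)\ge\langle g,x_w\rangle-f_w$ for every $g$. Equality holds at $g=g_w$, because
$$\psi_v(g_w-g_v)\le\tfrac{3s}2\|g_w-g_v\|_\infty^2\le D_{vw}.$$
The conjugate $f=\Psi^*$ is finite and differentiable by strong convexity. The preceding equality gives $f(x_w)=f_w$ and $\nabla f(x_w)=g_w$. Strong convexity also gives
$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\|\nabla f(x)-\nabla f(x')\|_\infty^2.$$
Taking $x-x'$ in a single block shows that $f\in\mathcal F$. ∎

### A.2 Proof of Lemma 3.1

The argument is that of Li and Sun [8]. For a set $B$ of blocks, let $E_B(x)$ be the minimum of $f(z)+\frac14\|z-x\|^2$ over points $z$ that agree with $x$ outside $B$. We show that $f(x)+E_B(x)$ does not increase in expectation during a cycle, where $B$ is the set of blocks still to be updated.

Let $z$ attain $E_B(x)$, and put $h=x-z$ and $g=\nabla f(x)$. Then $\nabla^{(j)}f(z)=h^{(j)}/2$ for $j\in B$. Updating block $j$ gives a point $x'$ with $f(x')\le f(x)-\frac12\|g^{(j)}\|^2$.

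The point $z+U_j(h^{(j)}-g^{(j)})$ is admissible for $E_{B\setminus\{j\}}(x')$. Block smoothness at $z$ yields
$$E_{B\setminus\{j\}}(x')\le E_B(x)+\tfrac34\|h^{(j)}\|^2-\tfrac32\langle h^{(j)},g^{(j)}\rangle+\tfrac12\|g^{(j)}\|^2.$$
For uniform $j\in B$, the expected change of $f+E_B$ is thus at most
$$\frac3{2|B|}\Big(\tfrac12\|h\|^2-\langle g,h\rangle\Big)=-\frac3{2|B|}\langle\nabla f(x)-\nabla f(z),x-z\rangle\le0.$$
At the end of the cycle $E_\emptyset=f$, which proves the lemma. ∎
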